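# At Most One False Variable per Factor in Sparse Reduced-Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse reduced-rank regression selects predictors by combining a rank constraint with a group lasso penalty. Its factors are chosen from the data and can follow the noise, so existing guarantees against false selection use a penalty that grows like the square root of the number of responses. We ask how many irrelevant predictors are selected at the much smaller penalty levels used for prediction. With p predictors, q responses, Gaussian errors and an incoherent design, we show that a penalty of order $\{r\log(pq)\}^{1/2}$ makes every global minimizer of rank at most r select at most r irrelevant predictors, with high probability. Nothing is assumed about the strength or rank of the signal, and the bound r is attained. The conclusion fails if the rank constraint is removed, if the penalty is replaced by SCAD, MCP or $\ell_0$, or if minimizers are replaced by stationary points. The main tool is a dimension-free inequality for the effect of a reflection on the penalty of a minimizer.

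KEYWORDS: false selection, Gaussian isoperimetry, group lasso, Householder reflection, reduced-rank regression

## 1. INTRODUCTION

In genomics and imaging, thousands of responses are often regressed on a common set of predictors, and the list of selected predictors is the main scientific output. The sparse reduced-rank regression (SRRR) of Chen & Huang (2012) produces such a list while compressing the predictors into r factors. In their simulations SRRR kept fewer irrelevant predictors than the group lasso without a rank constraint. It did so again on permuted data, where there was no signal.

This is not what one might expect. A factor can point along the noise of any irrelevant predictor, and that predictor then has a score of order $\sqrt q$. A weak signal, or an overstated rank, leaves factors free to do this. In this paper we ask how many irrelevant predictors these factors can bring into the model.

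The answer is at most r, once the penalty is of order $\{r\log(pq)\}^{1/2}$. The count does not depend on the number of relevant predictors, on their coefficients, or on whether the rank is correct. Chen and Huang chose their penalty for its invariance under rotations of the factors. Our argument uses an invariance that the penalty lacks. Reflecting the irrelevant predictors among themselves preserves the rank constraint and the distribution of the data, but changes the penalty. We show that a given reflection is unlikely to lower the penalty of a minimizer by much (Section 2), whereas any r + 1 active irrelevant predictors admit a reflection that does (Section 3). These facts yield the bound, which we complement with results on sharpness and sensitivity (Section 4). Several closely related methods do not share the property (Section 5).

The closest result on selection is that of He & Huang (2016), who extend the fixed-dimension theory of Chen & Huang (2012) to global minimizers in growing dimensions. They exclude all irrelevant predictors, but require the penalty on those predictors to be much larger than $(q\log p)^{1/2}$ in our scaling. Selection theory for the convex group lasso likewise uses a penalty of order at least $\sqrt q$ (Wei & Huang 2010; Lounici, Pontil, van de Geer & Tsybakov 2011). Bunea, She & Wegkamp (2012) and She (2017) study SRRR at the levels $\|X\|_{op}(r\log p)^{1/2}$ and $\|X\|_{op}(r+\log p)^{1/2}$, respectively. Their oracle inequalities for this estimator bound the prediction error and do not count selected variables. Other sparse low-rank procedures have been analyzed under lower bounds on the signal (Ma, Ma & Sun 2020; Wen, Dong, Wang, Li & Zhang 2022). To our knowledge, no bound on the false selections of SRRR was available at penalty levels far below $\sqrt q$.

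## 2. SPARSE REDUCED-RANK REGRESSION AND REFLECTIONS

### 2.1 The model and the criterion

Let $Y=XC_*+E$, where Y is $n\times q$ and X is a fixed $n\times p$ matrix whose columns $X_i$ have unit length. We write $C^i$ for the ith row of C, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|C\|_{2,1}=\sum_i\|C^i\|$. We make two assumptions throughout.

**C1.** The rows of E are independent $N(0,\Sigma_e)$ vectors, with $\|\Sigma_e\|_{op}\le\sigma^2$.

**C2.** $C_*^i=0$ for $i>p_0$, where $p_0\ge0$.

Put $S=\{1,\dots,p_0\}$ and $N=\{p_0+1,\dots,p\}$. For nonrandom $\lambda>0$ and $1\le r\le\min(p,q)$, SRRR minimizes

$$Q(C)=\tfrac12\|Y-XC\|^2+\lambda\|C\|_{2,1}\quad\text{subject to}\quad \operatorname{rank}(C)\le r.\tag{1}$$

A minimizer, which always means a global one, exists by coercivity. We do not need it to be unique. Write $\Delta(C)$ for the excess of $Q(C)$ over the minimum in (1).

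**Definition 1.** *Predictor i is active in C if $C^i\ne0$. It is a false variable if it is active and $i\in N$.*

### 2.2 Reflecting the fitted values

Fix $w\in\mathbb R^p$ such that $v=Xw$ is a unit vector with $v^TXC_*=0$. Define

$$C^{[w]}=C-2wv^TXC,\qquad g_w(C)=\|C\|_{2,1}-\|C^{[w]}\|_{2,1}.$$

Then $XC^{[w]}=(I-2vv^T)XC$ and $\operatorname{rank}(C^{[w]})\le\operatorname{rank}(C)$. The reflection moves the fit a distance $2\|v^TXC\|$ and saves $\lambda g_w(C)$ in penalty. For $t>0$, consider the event that

$$\lambda g_w(C)>\Delta(C)+2t\|v^TXC\|\quad\text{for some } C \text{ of rank at most } r.\tag{2}$$

Write $Y=Y_0+vd^T$ with $d=Y^Tv$. Then $d\sim N(0,\Sigma_e)$ is independent of $Y_0$. Fix $Y_0$, denote the criterion by $Q_d$, and put

$$\psi(d)=\min_{\operatorname{rank}(C)\le r}Q_d(C)-\tfrac12\|d\|^2 .$$

This is a finite-valued infimum of affine functions, so it is continuous. The set $\mathcal D$ of those d for which (2) holds is therefore open.

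Let $d\in\mathcal D$, let C satisfy (2), and put $f=C^TX^Tv$. The reflection changes f to $-f$ and leaves $(I-vv^T)XC$ unchanged. Hence, for every $d'$,

$$\psi(d')\le Q_{d'}(C^{[w]})-\tfrac12\|d'\|^2=\psi(d)+\Delta(C)+(d+d')^Tf-\lambda g_w(C).$$

By (2), $\psi(d')<\psi(d)$ whenever $\|d+d'\|\le2t$. If $d'$ also belonged to $\mathcal D$, the reverse inequality would hold as well. Thus $\|d+d'\|>2t$ for all $d,d'\in\mathcal D$.

Let $\mathcal G=\{z:\Sigma_e^{1/2}z\in\mathcal D\}$. The open $(t/\sigma)$-neighborhood of $\mathcal G$ is disjoint from its own negative, so its standard Gaussian measure is at most 1/2. The Gaussian isoperimetric inequality (Borell 1975) states that the u-neighborhood of a set of measure $\Phi(a)$ has measure at least $\Phi(a+u)$, where $\Phi$ is the standard normal distribution function. So $\mathcal G$ has measure at most $\Phi(-t/\sigma)$. Averaging over $Y_0$ proves the following.

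**Lemma 1.** *The event (2) has probability at most $\Phi(-t/\sigma)\le e^{-t^2/(2\sigma^2)}$.*

The bound involves none of n, p, q, r or $C_*$. A related device, conditioning on the part of a Gaussian matrix that a reflection leaves fixed, appears in Schechtman (2006).

## 3. GEOMETRY OF THE PENALTY UNDER A RANK CONSTRAINT

Suppose first that X has orthonormal columns and r = 1. A reflection carries two nonzero loadings $(b_1,b_2)$ to $((b_1^2+b_2^2)^{1/2},0)$, which has a smaller penalty. This section extends that observation to all ranks and to correlated predictors. Put

$$c_0=10^{-5},\qquad k=p_0+r^2,\qquad \mu=c_0/k .$$

We have not tried to optimize constants.

**C3.** For $i\in N$ we can write $X_i=X_S\gamma_i+Z_i$ with $X_S^TZ_i=0$, where

$$\|\gamma_i\|_1\le c_0/\sqrt r,\qquad |Z_i^TZ_j-1\{i=j\}|\le\mu\qquad(i,j\in N).$$

The first inequality is an exact recovery condition of the kind used by Tropp (2006). Condition C3 follows from a bound on mutual coherence.

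**C3′.** $|X_i^TX_j|\le\rho_0=c_0/\{2r(p_0+r)\}$ for all $i\ne j$.

Indeed, C3′ gives $\|\gamma_i\|_1\le p_0\rho_0/(1-p_0\rho_0)\le c_0/r$ and $|Z_i^TZ_j-X_i^TX_j|=|\gamma_i^TX_S^TX_j|\le\rho_0$. Independent normalized Gaussian columns satisfy C3′ with high probability when n exceeds a constant multiple of $r^2(p_0+r)^2\log p$, so p may be much larger than n.

For $T\subset N$ with $|T|\le r+1$, let $V_T$ be the span of $\{Z_i:i\in T\}$ and let $\Gamma=Z_T^TZ_T$. The absolute row sums of $\Gamma-I$ are at most $(r+1)\mu\le0.01$. By the Neumann series and symmetry,

$$\text{the operator norm and the absolute row and column sums of }\Gamma^{-1}-I\text{ are at most }0.011.\tag{3}$$

For $v=Z_Tz$, let $w(v)\in\mathbb R^p$ equal z on T, $-\sum_{i\in T}z_i\gamma_i$ on S, and zero elsewhere. This map is linear, and

$$Xw(v)=v,\qquad \|w(v)\|_1\le2\sqrt r\,\|v\|.\tag{4}$$

We abbreviate $g_{w(v)}$ to $g_v$. Lemma 1 applies to every unit vector of $V_T$.

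**Lemma 2.** *Assume C3. Let $\operatorname{rank}(C)\le r$ and let $T\subset N$ have r + 1 elements. Suppose that*

$$\beta=\min_{i\in T}\|C^i\|>0,\qquad \mu\sum_{i\in N\setminus T}\|C^i\|\le\beta/100.\tag{5}$$

*Then some unit vector $v\in V_T$ satisfies $g_v(C)\ge(\beta+\|v^TXC\|)/5$.*

The proof, in the Appendix, constructs two reflections that nearly eliminate the smallest row. Either one may enlarge the other rows, but the leading terms of these enlargements cancel in a suitable average.

## 4. FINITE-SAMPLE ANALYSIS

Let $0<\alpha<1$ and $L=\log(2pq/\alpha)$. In this section we assume C1–C3 and

$$\lambda\ge K\sigma\sqrt{rL},\tag{6}$$

where K is a sufficiently large absolute constant. The conclusions of the three theorems hold on a common event.

**Theorem 1** *(One false variable per factor). With probability at least $1-\alpha$, every minimizer of (1) has at most r false variables.*

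The rank of $C_*$ may be smaller or larger than r, its nonzero rows may have any size, and the errors may be correlated across responses. A user who sees M active predictors can therefore assert, with confidence $1-\alpha$, that at least $M-r$ of them are relevant. This is control of the $(r+1)$-familywise error rate of Lehmann & Romano (2005).

With $X=I$ and r = 1, criterion (1) is the soft-thresholded sparse principal component method of Shen & Huang (2008). Conditioning on the scores in a spiked covariance model shows that its global solution contains at most one noise coordinate, even when the spike is undetectable.

To prove Theorem 1, we take T to index the r + 1 largest false rows and show that the remaining false rows satisfy (5). Lemma 2 then supplies a reflection that Lemma 1 excludes. Details are in the Appendix.

**Theorem 2** *(Sharpness). Suppose also that $p-p_0\ge r$ and $\operatorname{tr}\Sigma_e\ge10r\lambda^2$. With probability at least $1-\alpha$, every minimizer has rank r and has between $r-p_0$ and r false variables. In particular, when $p_0=0$, exactly r predictors are selected.*

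Thus on pure noise with $\Sigma_e=\sigma^2I$, SRRR selects exactly r predictors with high probability at each penalty level between $K\sigma\sqrt{rL}$ and $\sigma\{q/(10r)\}^{1/2}$.

The order of (6) cannot be improved when r and α are fixed and q is at most a power of p. To see this, take $X^TX=I$, $\Sigma_e=\sigma^2I$ and $p_0=r$, with relevant rows $t(I_r,0)$. Write $C=BA^T$ with $A^TA=I_r$. The optimal A maximizes $\sum_i(\|X_i^TYA\|-\lambda)_+^2$, and predictor i is active exactly when $\|X_i^TYA\|>\lambda$. As $t\to\infty$, $AA^T$ tends to the projector onto the first r coordinates. The number of false variables then tends to a binomial variable with parameters $p-r$ and $\Pr(\chi_r^2>\lambda^2/\sigma^2)$. Keeping it at most r as $p\to\infty$ requires $\lambda\ge\{1-o(1)\}\sigma(2\log p)^{1/2}$.

Theorem 1 confines the fit to $p_0+r$ predictors. This also allows us to bound the signal that is missed.

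**Theorem 3** *(Sensitivity). Suppose that C3′ holds and $\operatorname{rank}(C_*)\le r$. With probability at least $1-\alpha$, every minimizer $\widehat C$ satisfies, for an absolute constant $K'$,*

$$\sum_{i:\,\widehat C^i=0}\|C_*^i\|^2\le K'r\Big[\lambda^2(p_0+r)+\lambda\{(p_0+r)\operatorname{tr}\Sigma_e\}^{1/2}\Big].$$

The square-root dependence on the total noise is of the kind familiar from sparse principal component analysis (Cai, Ma & Wu 2013).

## 5. COMPARISON WITH RELATED METHODS

The $L_2$SVS method (Simila & Tikka 2007) minimizes Q without the rank constraint. One can instead keep the constraint and use a penalty $\sum_i\varrho(\|C^i\|)$ with $0\le\varrho\le M\lambda^2$ for a constant M. This class contains the group $\ell_0$, SCAD and MCP penalties, for which She (2017) proves optimal prediction bounds. Finally, one can stop at a fixed point of the alternating algorithm of Chen & Huang (2012). This is a pair (A, B) in which each member minimizes $Q(BA^T)$ given the other, subject to $A^TA=I_r$.

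**Proposition 1.** *Let $X^TX=I$, $C_*=0$ and $\Sigma_e=I$. Fix $p>r$, and let $q\to\infty$ with $(\log q)^{1/2}\ll\lambda\ll q^{1/4}$. With probability tending to one:*

*(i) SRRR selects exactly r predictors;*

*(ii) $L_2$SVS selects all p predictors;*

*(iii) every rank-constrained minimizer with a penalty $\varrho$ as above selects all p predictors;*

*(iv) if r = 1, the alternating algorithm has a fixed point that selects all p predictors.*

By (iii), the unboundedness of the lasso penalty, usually regarded as a source of bias, is needed for Theorem 1. By (iv), the theorem cannot be deduced from first-order conditions.

The rank constraint also improves sensitivity. Let r be fixed, $p_0\to\infty$ and $\Sigma_e=\sigma^2I$. By Theorems 1 and 3, the proportions of missed and of false variables both tend to zero if every relevant row has

$$\|C_*^i\|^2\gg\lambda^2+\lambda\sigma(q/p_0)^{1/2}.$$

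For an orthonormal design, $L_2$SVS thresholds $\|X_i^TY\|^2$, whose null standard deviation is $\sigma^2\sqrt{2q}$. No choice of its penalty separates rows of squared norm $o(\sigma^2\sqrt q)$ from zero rows.

Our guarantees concern global minimizers at a prespecified λ, and do not cover cross-validation. We do not know whether $rL$ in (6) can be reduced to $r+\log(p/\alpha)$. The number of responses enters (6) only through a discretization in the proof of Theorem 1.

## APPENDIX

By rescaling, take σ = 1. The symbol $\lesssim$ hides absolute constants.

**Proof of Lemma 2.** Choose $j\in T$ with $\|C^j\|=\beta$. Put

$$\kappa=\{(\Gamma^{-1})_{jj}\}^{1/2},\qquad \xi=\Gamma^{-1}e_j/\kappa,\qquad x=Z_T\xi,\qquad y=x^TXC.$$

Then $\|x\|=1$ and $\xi_j=\kappa$. By (3), $|\kappa^2-1|\le0.011$ and $\sum_{i\ne j}|\xi_i|\le0.012$. The number $\kappa x^TX_i$ equals 1 for $i=j$, vanishes for all other $i\in S\cup T$, and is at most $1.011\mu$ in absolute value for $i\in N\setminus T$. Hence (5) gives

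$$\|\kappa y-C^j\|\le0.011\beta,\qquad 0<\|y\|\le1.02\beta.\tag{7}$$

Since $\dim V_T=r+1$, there is a unit vector $Z_Tu$ with $(Z_Tu)^TXC=0$. Let $\rho=x^TZ_Tu=u_j/\kappa$. We have $|\rho|<1$ because $y\ne0$. Define

$$\pi_\pm=\frac{1\pm\rho}2,\qquad z_\pm=\frac{\xi\pm u}{2\sqrt{\pi_\pm}},\qquad v_\pm=Z_Tz_\pm .$$

The $v_\pm$ are unit vectors, and $v_\pm^TXC=y/(2\sqrt{\pi_\pm})$. We average over the two signs with weights $\pi_\pm$. First,

$$\sum_\pm\pi_\pm\|v_\pm^TXC\|\le\|y\|/\sqrt2\le0.73\beta.\tag{8}$$

The reflection in $v_\pm$ subtracts from row $i\in T$ the vector

$$D_\pm^i=z_{\pm,i}\,y/\sqrt{\pi_\pm}=(\xi_i\pm u_i)y/(2\pi_\pm).$$

For $i=j$ this is $\kappa y$. By (7), the norm of row j falls by at least $0.989\beta$.

For $i\in T\setminus\{j\}$, concavity of the square root gives

$$\|C^i-D\|-\|C^i\|\le-\frac{\langle C^i,D\rangle}{\|C^i\|}+\frac{\|D\|^2}{2\beta}.$$

Moreover,

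$$\sum_\pm\pi_\pm D^i_\pm=\xi_iy,\qquad \sum_\pm\pi_\pm\|D^i_\pm\|^2=(z_{+,i}^2+z_{-,i}^2)\|y\|^2 .$$

Now $\|z_\pm\|^2\le1.011$ and $z_{+,j}^2+z_{-,j}^2=\kappa^2\ge0.989$. The average total increase of these rows is therefore at most

$$0.012\|y\|+1.033\|y\|^2/(2\beta)\le0.55\beta .$$

The entries of $w(v_\pm)$ on S have $\ell_1$ norm at most $2c_0$. By (8), the rows in S increase by at most $0.015\beta$ in total, on average. No other row changes. Thus $\sum_\pm\pi_\pm g_{v_\pm}(C)\ge0.42\beta$. The average of $(\beta+\|v_\pm^TXC\|)/5$ is at most $0.35\beta$, so one of the two signs has the required property. ∎

The theorems need three more lemmas. Let m be the expected length of a $N(0,\Sigma_e)$ vector. The Gaussian Poincaré inequality and Jensen's inequality give $\operatorname{tr}\Sigma_e-1\le m^2\le\operatorname{tr}\Sigma_e\le q$.

For $T\subset N$ with $|T|=r+1$, let $\Pi_T$ project onto the column space of $X_{S\cup T}$, and let $P_T$ project $\mathbb R^q$ onto the row space of $\Pi_TY$. Let $P_*$ project onto the row space of $C_*$.

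**Lemma 3.** *There is an absolute constant $K_1\ge1$ such that the following hold together with probability at least $1-\alpha/2$.*

*(a) $\big|\|E^TXb\|-m\|Xb\|\big|\le K_1\sqrt L\|b\|_1$ for all $b\in\mathbb R^p$.*

*(b) $\|P_TE^T(I-\Pi_T)Xb\|\le K_1\sqrt L(\|b\|_1+\sqrt k\|b\|)$ for all such T and all b supported on $N\setminus T$.*

*(c) If $\operatorname{rank}(C_*)\le r$, then $\max_i\|P_*E^TX_i\|\le K_1\sqrt{rL}$.*

**Proof.** We allow failure probability α/6 for each part. Write $E^T=\Sigma_e^{1/2}G$, where G has independent standard normal entries.

(a) We use the general matrix deviation inequality (Schechtman 2006; Vershynin 2018, Theorem 11.1.5). For a seminorm $f\le\|\cdot\|$, a set $\mathcal T\subset\mathbb R^n$ and $\varepsilon\sim N(0,I_n)$, it states that

$$\mathbb E\sup_{x\in\mathcal T}|f(Gx)-\mathbb Ef(Gx)|\lesssim\mathbb E\sup_{x\in\mathcal T}|\varepsilon^Tx|.$$

Take $f(z)=\|\Sigma_e^{1/2}z\|$ and $\mathcal T=\{Xb:\|b\|_1\le1\}$. The expectation on the right is at most $(2\log2p)^{1/2}$. The supremum on the left is 1-Lipschitz in G, so Gaussian concentration and homogeneity give (a).

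(b) Fix T and $J\subset N\setminus T$ with $|J|\le k$. The projector $P_T$ has rank at most 2k and is independent of $(I-\Pi_T)E$. Also $\|(I-\Pi_T)X_J\|_{op}\le\|Z_J\|_{op}\le2$. Conditionally on $P_T$, the norm $\|P_TE^T(I-\Pi_T)X_J\|_{op}$ is thus stochastically dominated by twice the operator norm of a $2k\times k$ standard Gaussian matrix. It exceeds $2(\sqrt{2k}+\sqrt k+u)$ with probability at most $e^{-u^2/2}$.

There are at most $(2p)^{3k}$ pairs (T, J), so all these norms are $\lesssim\sqrt{kL}$ with the required probability. Split b into blocks of k entries in decreasing order of magnitude, as in Candès, Romberg & Tao (2006). The Euclidean norms of the blocks sum to at most $\|b\|+\|b\|_1/\sqrt k$, which gives (b).

(c) Each norm has mean at most $\sqrt r$ and is 1-Lipschitz in G. Apply concentration and a union bound. ∎

From now on $K\ge40K_1$. Then $K_1\sqrt{rL}\le\lambda/40$ and $\lambda>1$.

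**Lemma 4.** *Every minimizer can be written as $BA^T$, where $A=(a_1,\dots,a_r)$ has orthonormal columns and $Y^TXB=A\Lambda$ with $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_r)\succeq0$. The residual $R=YA-XB$ satisfies*

$$\|X_i^TR\|\le\lambda\ \text{ for all } i,\qquad X_i^TR=\lambda B^i/\|B^i\|\ \text{ if }B^i\ne0,\tag{9}$$

*and*

$$\Lambda=B^TX^TXB+\lambda\sum_{i:\,B^i\ne0}(B^i)^TB^i/\|B^i\|.\tag{10}$$

*For every l and every w with $\|Xw\|=1$,*

$$\sqrt{\Lambda_l}\ge\Big\|\Big(I-\sum_{h\ne l}a_ha_h^T\Big)Y^TXw\Big\|-\lambda\|w\|_1.\tag{11}$$

*If $|N|\ge r$ and Lemma 3(a) holds, then*

$$\sqrt{\Lambda_l}\ge m-3\lambda\sqrt r\quad\text{for every } l.\tag{12}$$

**Proof.** Factor the minimizer with $A^TA=I_r$. Then A maximizes $\operatorname{tr}(A^TY^TXB)$, so it is a polar factor of $Y^TXB$. A common rotation of A and B makes the positive semidefinite factor Λ diagonal. Optimality in B gives (9). Substituting $YA=XB+R$ into $\Lambda=A^TY^TXB$ gives (10).

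Let $b_l$ be the lth column of B. Setting it to zero lowers the norm of each nonzero row by at least $B_{il}^2/(2\|B^i\|)$. By (10), this raises Q by at most

$$\Lambda_l-\tfrac12\|Xb_l\|^2-\frac\lambda2\sum_{i:\,B^i\neq0}\frac{B_{il}^2}{\|B^i\|}=\frac{\Lambda_l}2 .$$

Write the projected vector in (11) as $\nu a$ with $\|a\|=1$. We may assume $\nu>\lambda\|w\|_1$. After the deletion, add $twa^T$ with $t=\nu-\lambda\|w\|_1$. The rank is still at most r. Since a is orthogonal to the remaining $a_h$, the criterion changes by at most $-t\nu+t^2/2+\lambda t\|w\|_1=-t^2/2$. Global optimality gives $\Lambda_l\ge t^2$, which is (11).

Finally, take r indices in N. The span of their $Z_i$ contains a unit vector v with $v^TYa_h=0$ for all $h\ne l$. By (4) and Lemma 3(a), $\|Y^Tv\|=\|E^Tv\|\ge m-\lambda$. Applying (11) to $w(v)$ gives (12). ∎

**Lemma 5.** *On the event of Lemma 3, let $\widehat C$ be a minimizer and let $T\subset N$ have r + 1 elements. If $\|\widehat C^i\|\le\beta$ for all $i\in U=N\setminus T$, where $\beta\ge0$, then*

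$$\tau:=\sum_{i\in U}\|\widehat C^i\|\le784k\beta .$$

**Proof.** Use the factorization of Lemma 4. Let $B_U$ be B with the rows outside U set to zero, and put

$$H=(h_1,\dots,h_r)=(I-\Pi_T)XB=(I-\Pi_T)XB_U .$$

By C3,

$$\|B_U\|^2\le\beta\tau,\qquad\|H\|^2\le\Big\|\sum_{i\in U}Z_iB^i\Big\|^2\le\beta\tau+\mu\tau^2.\tag{13}$$

For $i\in U$ we have $\Pi_TX_i=X_S\gamma_i+Z_T\Gamma^{-1}Z_T^TZ_i$. By C3 and (3), this is a combination of columns of X whose coefficients have $\ell_1$ norm at most 1/2. Therefore $H=XW$ for a matrix $W=(w_1,\dots,w_r)$ with $\|W-B_U\|_{2,1}\le\tau/2$. Using (9) and $H^TXC_*=0$, we obtain

$$\lambda\tau/2\le\langle R,H\rangle=\sum_l\big(a_l^TE^Th_l-\|h_l\|^2\big).\tag{14}$$

Fix l and put $\theta=\|(I-P_T)a_l\|\le1$. In the identity

$$\Lambda_la_l=Y^T\Pi_TXb_l+E^Th_l,$$

the first term on the right lies in the range of $P_T$. Hence $(I-P_T)E^Th_l=\Lambda_l(I-P_T)a_l$. It follows that

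$$a_l^TE^Th_l\le\|P_TE^Th_l\|+\theta^2\Lambda_l,\qquad \theta\Lambda_l\le\|E^Th_l\|\le m\|h_l\|+K_1\sqrt L\|w_l\|_1 .$$

Since $\theta^2\Lambda_l+\|h_l\|^2\ge2\theta\sqrt{\Lambda_l}\|h_l\|$, inequality (12) yields

$$\theta^2\Lambda_l-\|h_l\|^2\le2\theta\big(\theta\Lambda_l-\sqrt{\Lambda_l}\|h_l\|\big)\le6\lambda\sqrt r\|h_l\|+2K_1\sqrt L\|w_l\|_1 .$$

Bound $\|P_TE^Th_l\|$ by Lemma 3(b), applied to the lth column of $B_U$, and sum over l. For a matrix M with r columns, the $\ell_1$ norms of the columns sum to at most $\sqrt r\|M\|_{2,1}$, and their Euclidean norms sum to at most $\sqrt r\|M\|$. As $\|W\|_{2,1}\le2\tau$, (14) gives

$$\lambda\tau/2\le K_1\sqrt{rL}\,\big(5\tau+\sqrt k\|B_U\|\big)+6\lambda r\|H\|.$$

By (13) and $r\le\sqrt k$, the right side is at most $\lambda\{\tau/8+6\sqrt{c_0}\,\tau+7(k\beta\tau)^{1/2}\}$. Since $6\sqrt{c_0}\le1/8$, we get $\tau/4\le7(k\beta\tau)^{1/2}$, which proves the lemma. ∎

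**Proof of Theorem 1.** Put $\delta=10^{-5}q^{-3}$. For each $T\subset N$ of size r + 1, fix a δ-net of the unit sphere of $V_T$ with at most $(3/\delta)^{r+1}$ points. Apply Lemma 1 with $t=\lambda/10$. The probability that (2) holds at some point of some net is at most

$$(3p/\delta)^{r+1}e^{-\lambda^2/200},$$

which is at most α/2 when K is large enough. We work on the event that (2) fails at all net points and that the conclusions of Lemma 3 hold. This event has probability at least $1-\alpha$.

Suppose that a minimizer $\widehat C=BA^T$ has more than r false variables. Let T index its r + 1 largest rows in N. These rows could be too small for the net to resolve, so we first lengthen them. Put $\eta=\lambda/\{10(r+1)^2\}$ and $C=\widehat C+D$, where $D^i=\eta\widehat C^i/\|\widehat C^i\|$ for $i\in T$ and $D^i=0$ otherwise. Rescaling rows preserves the rank. By (9), the terms of $\Delta(C)$ that are linear in η cancel, so

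$$\Delta(C)=\tfrac12\|XD\|^2\le\tfrac12(r+1)^2\eta^2=\lambda\eta/20.\tag{15}$$

Let $\beta=\min_{i\in T}\|C^i\|\ge\eta$. Every row in $N\setminus T$ has norm at most β. Lemma 5 and $784c_0<1/100$ show that C satisfies (5). Lemma 2 provides a unit vector $v\in V_T$ with $g_v(C)\ge(\beta+\|v^TXC\|)/5$.

For any unit vector $z\in V_T$, the identity $XB=YA-R$, together with (4), (9) and Lemma 3(a), gives

$$\|z^TXC\|\le\|E^Tz\|+\|R^Tz\|+\|XD\|\le(\sqrt q+\lambda)+2\lambda\sqrt r+\lambda\le5\lambda\sqrt q .$$

Let $v'$ be a net point within δ of v. Replacing v by $v'$ changes $\|v^TXC\|$ by at most $5\lambda\sqrt q\,\delta$. By (4), it changes $g_v(C)$ by at most

$$2\|w(v-v')\|_1\|v^TXC\|+2\|w(v')\|_1\|(v-v')^TXC\|\le40\lambda\sqrt{rq}\,\delta .$$

Since $r\le q$ and $\lambda\le40r^2\eta$, the two errors total at most $1800q^3\delta\eta\le\beta/10$. With (15), this gives

$$\lambda g_{v'}(C)\ge\frac{\lambda\beta}{10}+\frac\lambda5\|v'^TXC\|>\Delta(C)+2t\|v'^TXC\|.$$

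So (2) holds at a net point, a contradiction. ∎

**Proof of Theorem 2.** Work on the same event. We have $m^2\ge10r\lambda^2-1>9r\lambda^2$. By (12), $\Lambda=A^TY^TXB$ is nonsingular. Thus B has rank r and at least r nonzero rows, of which at most $p_0$ lie in S. Theorem 1 gives the upper bound. ∎

**Proof of Theorem 3.** Work on the same event. Let $\widehat S$ be the active set and $J=S\cup\widehat S$. By Theorem 1, $|J|\le p_0+r$, and C3′ gives $X_J^TX_J\succeq I/2$. Put $\zeta=\lambda\{2(p_0+r)\}^{1/2}$. Each unit vector z in the span of $X_J$ equals $Xw$ for some w with $\lambda\|w\|_1\le\zeta$. By (9) and Lemma 3,

$$\|R^Tz\|\le\zeta,\qquad\big|\|E^Tz\|-m\big|\le\zeta,\qquad\|P_*E^Tz\|\le\zeta.\tag{16}$$

Let M be the residual of $XC_*$ after projection onto the span of $X_{\widehat S}$, and let $d=\|M\|_{op}$. Then

$$\sum_{i\notin\widehat S}\|C_*^i\|^2\le2\|M\|^2\le2rd^2.\tag{17}$$

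Assume $d>0$, and let x be a leading left singular vector of M. It lies in the span of $X_J$, is orthogonal to the columns of XB, and satisfies $\|C_*^TX^Tx\|=d$. In particular, $\|A^TY^Tx\|=\|R^Tx\|\le\zeta$.

We claim that $\nu=\|(I-AA^T)Y^Tx\|$ is at most $m+3\zeta$. We may assume $\nu>\zeta$. By (11), $\Lambda\succeq(\nu-\zeta)^2I$, so XB has rank r. Since $\operatorname{rank}(C_*)\le r$, some unit vector $z=XBc+tx$ satisfies $z^TXC_*=0$. By (10),

$$\|\Lambda c\|^2\ge(\nu-\zeta)^2c^T\Lambda c\ge(\nu-\zeta)^2\|XBc\|^2 .$$

Also $E^Tz=Y^Tz=A\Lambda c+tY^Tx$ and $\|XBc\|^2+t^2=1$. Therefore

$$m+\zeta\ge\|E^Tz\|\ge(\|\Lambda c\|^2+t^2\nu^2)^{1/2}-\zeta\ge\nu-2\zeta,$$

which proves the claim.

It follows that $\|Y^Tx\|\le m+4\zeta$. On the other hand, (16) gives

$$\|Y^Tx\|^2=\|P_*Y^Tx\|^2+\|(I-P_*)E^Tx\|^2\ge(d-\zeta)_+^2+(m-2\zeta)_+^2 .$$

Hence $(d-\zeta)_+^2\le12m\zeta+16\zeta^2$, so $d^2\lesssim m\zeta+\zeta^2$. Substituting into (17) completes the proof. ∎

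**Proof of Proposition 1.** Part (i) is Theorem 2 with $p_0=0$ and $\alpha=1/q$. For the other parts, let $W=X^TY$ and $\Omega=WW^T=qI+\sqrt q\,G_q$. By the central limit theorem, $G_q$ converges in distribution to a $p\times p$ matrix G from the Gaussian orthogonal ensemble.

(ii) $L_2$SVS selects predictor i exactly when $\|W^i\|>\lambda$, and $\|W^i\|/\sqrt q\to1$ in probability.

(iii) Let $s_r$ denote the sum of the r largest eigenvalues, and let the subscript $-i$ denote deletion of row and column i. Requiring $C^i=0$ raises the smallest rank-constrained loss by

$$\tfrac12\{s_r(\Omega)-s_r(\Omega_{-i})\}=\tfrac12\sqrt q\,\{s_r(G_q)-s_r(G_{q,-i})\}.$$

Almost surely, the largest eigenvalue of G is simple and its eigenvector has no zero entry. By interlacing, $s_r(G)>s_r(G_{-i})$ for every i. The increase in loss is thus of exact order $\sqrt q$ in probability, while the whole penalty is at most $pM\lambda^2=o(\sqrt q)$.

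(iv) For $u\in[\sqrt p/2,2\sqrt p]$, put $t=q-u\lambda\sqrt q$ and

$$z=\lambda(\Omega-tI)^{-1}\mathbf 1=q^{-1/2}(uI+G_q/\lambda)^{-1}\mathbf 1,\qquad a=W^Tz.$$

With probability tending to one, t and all entries of z are positive for every such u. Moreover $\|a\|^2=p/u^2+o_P(1)$ uniformly in u, so by continuity some u gives $\|a\|=1$. For that u, the vector $b=Wa-\lambda\mathbf 1=tz$ has positive entries. It is therefore the soft-thresholding of $Wa$, which is the optimal B given a. Since $W^Tb=ta$, the vector a is optimal given b. ∎
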